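\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\dfn}{\stackrel{\Delta}{=}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calX}{\mathcal{X}}
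\newcommand{\calY}{\mathcal{Y}}
\newcommand{\Ps}{P_{\mathrm{s}}}
\allowdisplaybreaks

\begin{document}
\title{Universal $D$-Semifaithful Codes for Convex Distortion Measures
and Wyner's Common Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One codebook is known to attain the empirical rate-distortion function under all
bounded additive distortion measures. We ask what rate is needed if the additive
measure may be altered on a vanishing fraction of the reproduction vectors, in a
way that is unknown to the decoder and is restricted only by convexity. The
alphabets are finite, and the decoder may output soft letters, that is,
probability vectors. The answer is the rate-distortion function with mutual
information replaced by Wyner's common information. More precisely, consider the
convex measures that agree with a bounded additive one on all but a fraction
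$1/(2n)$ of each conditional type class. At any fixed positive distortion level,
one code attains this rate within $O(\log n/n)$ for every source vector and every
such measure. Conversely, for every code, some such measure forces this rate,
within $O(\log n/n)$, on most source vectors of every type. We also find the
optimal rate when the number of linear pieces of the measure is limited, and we
extend the direct part, at a larger redundancy, to arbitrary convex measures.\\

\noindent
{\bf Index Terms:} lossy compression, universal coding, random coding, common
information, convex distortion measures, half-space depth.
\end{abstract}

\section{Introduction}

We study lossy compression of finite-alphabet sequences when the fidelity
criterion is given to the encoder alone, after the codebook has been fixed. The
codes are $d$-semifaithful: their length may vary, but no source vector is
allowed to violate the distortion constraint.

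For additive distortion measures, the ignorance of the decoder costs almost
nothing. Mahmood and Wagner \cite{MWa}, \cite{MWb} gave several schemes with
vanishing redundancy. Merhav \cite{M22} drew the codewords from a mixture of all
memoryless sources (see also \cite{KZ}) and came within $O(\log n/n)$ of the
empirical rate-distortion function, for all bounded additive measures at once.
The main term of his code-length is $-\ln\Ps^d[\bx]$, where $\Ps^d[\bx]$ is the
probability that one random codeword is close enough to the source vector $\bx$
under the measure $d$. This performance does not depend on additivity. It is
available for any single measure \cite{M23} and, as observed in
\cite[Section 5]{M22}, for any class of measures that can be approximated by a
grid of exponential size. In related work, Martinian, Wornell and Zamir \cite{MWZ}
considered sample-dependent distortion weights, and Harbuzova, Ordentlich and
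Polyanskiy \cite{HOP} showed that for a Gaussian source, one codebook is within
$0.11$ bit per sample of optimal for all quadratic measures. The classes treated
explicitly in these works have polynomially many parameters.

What happens if the class is defined by a qualitative property, and has no small
grid? Some property is needed, since otherwise a measure may simply penalize all
the short codewords. We take it to be convexity in the reproduction, which says
that an average of acceptable reproductions is acceptable. To give meaning to
averages, we let the decoder output soft letters, as is customary under
logarithmic loss \cite{CW}. A basic example of a convex measure is the maximum of
many additive ones.

Our main result concerns convex measures that coincide with a bounded additive
measure $\rho$ on all but a fraction $1/(2n)$ of each conditional type class. For
any one of them, a dedicated code attains the rate-distortion function
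$R_\rho(D,P)$ at every fixed $D>0$, where $P$ is the type of the source vector.
We show that the best rate that a single code can guarantee for all of them is
\[
C_\rho(D,P)=\min\{C(X;Y):~X\sim P,~\bE\rho(X,Y)\le D\},
\]
where $C(X;Y)$ is Wyner's common information \cite{Wyner}. This is strictly
larger than $R_\rho(D,P)$ whenever the latter is positive. If the measures are
also required to be maxima of at most $1+e^{n\theta}$ affine functions of the
reproduction, the best rate is
\[
\min\{R_\rho(D,P)+\theta,~C_\rho(D,P)\}.
\]
Thus the cost of a union bound over the class, as used in \cite{M22}, is
unavoidable up to the common information, and from that point on, further
complexity is free. Both the direct part and the converse hold within
$O(\log n/n)$. The direct part holds for every source vector. In the converse,
the measure depends on the code, and the bound holds for most source vectors of
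each type.

We then consider arbitrary convex measures. If some memoryless test channel meets
the distortion constraint with probability at least $e^{-t}$, $t\ge1$, our
code-length is at most $n$ times the common information of that channel, plus
$O(\sqrt{nt})$. In particular, when $\Ps^d[\bx]\ge e^{-t}$, the length is
$O(\sqrt{nt})$. This order, rather than the order $t$ of a dedicated code, is the
best possible for $\ln n\ll t\le n/2$ and even $n$.

The closest earlier appearance of $C(X;Y)$ is in channel synthesis without common
randomness, studied by Cuff \cite{Cuff}. His scheme, combined with Jensen's
inequality, gives a weak form of our direct part, in which the source and the
test channel are fixed, and the distortion constraint holds on the average and
with a vanishing excess. Making the synthesis exact raises the rate in general
\cite{YT}. The converse for synthesis does not apply here, since our decoder is
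not asked to simulate anything.

The proofs borrow several geometric ideas. Half-space depth is known to govern
which points fall in the convex hull of a random sample \cite{HW}, \cite{DFM},
\cite{HLO}. Taking a union bound over small subsets of an unknown set goes back
to Kleitman and Winston \cite{KW}, and forming points of a convex hull as averages
of a few samples is Maurey's method \cite{Pisier}. Our converse removes the
codewords one half-space at a time, as Matou\v{s}ek \cite{Mat} did in proving that
weak $\epsilon$-nets for convex sets in $\mathbb{R}^n$ may need
$e^{\Omega(\sqrt n)}$ points.

Section \ref{setting} defines the problem. Section \ref{depth} constructs the
codebook and proves the lemmas on which its analysis rests. Section \ref{main}
contains the coding theorem and its converse, and Section \ref{beyond} treats
arbitrary convex measures.

\section{Notation and Problem Setting}
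\label{setting}

Bold letters stand for vectors of length $n$, $\bE$ for expectation, and
$\calI\{\cdot\}$ for an indicator. Information quantities and code-lengths are in
nats, $\mathrm{KL}(\cdot\|\cdot)$ is the relative entropy, and
$[a]_+=\max\{a,0\}$.

The source alphabet $\calX$ has $K\ge2$ letters and the reproduction alphabet
$\calY$ has $J\ge2$ letters. A {\em soft letter} is a member of the simplex
$\calQ$ of probability distributions on $\calY$. We identify $\calY$ with the
vertices of $\calQ$, so that $\calY^n\subset\calQ^n\subset\mathbb{R}^{nJ}$, and we
call the members of $\calY^n$ {\em hard} vectors.

The letter $c$ denotes positive constants that may change between occurrences,
and $n$ is always assumed to exceed a suitable constant. These constants, and
those implied by $O(\cdot)$, depend only on $J$ and $K$, except in connection with
Theorem \ref{direct}, where they also depend on an upper bound on the ratio
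$\rho_{\max}/D$ of the two parameters introduced below.

The empirical distribution of $\bx$ is $\hat P_{\bx}$, and $\calT(P)$ is the type
class of $P$. We use the following standard facts \cite[Chap.\ 2]{CK}. A type
class, or a conditional type class, with empirical (conditional) entropy $H$ has
between $n^{-c}e^{nH}$ and $e^{nH}$ members. For $\calT(P)\subset\calX^n$, the
polynomial factor can be taken as $(n+1)^{-K}$. A conditional type class in
$\calY^n$ given $\bx$ has probability at least $(n+1)^{-JK}$ under the
corresponding memoryless channel. Finally, if two distributions on $m$ letters
differ by at most $\epsilon\le1/e$ in each entry, their entropies differ by at
most $m\epsilon\ln(1/\epsilon)$.

A {\em distortion measure} is a function $d:\calX^n\times\calQ^n\to[0,\infty)$. It
is {\em convex} if $d(\bx,\cdot)$ is convex for every $\bx$. An {\em additive}
measure is given by a matrix $\rho$ with $0\le\rho(x,y)\le\rho_{\max}$ and
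$\min_y\rho(x,y)=0$ for all $x$, through
\begin{equation}
\rho(\bx,\bq)=\sum_{i=1}^n\sum_{y\in\calY}q_i(y)\rho(x_i,y).
\end{equation}
For $\theta\in[0,\infty]$, let $\calD(\rho,\theta)$ be the class of convex measures
$d$ such that for every $\bx$:
\begin{itemize}
\item[(i)] In each conditional type class in $\calY^n$ given $\bx$, the fraction
of vectors $\by$ with $d(\bx,\by)\ne\rho(\bx,\by)$ is at most $1/(2n)$.
\item[(ii)] If $\theta<\infty$, then $d(\bx,\cdot)$ is the maximum of at most
$1+e^{n\theta}$ affine functions, which may depend on $\bx$.
\end{itemize}

A {\em code} is a map from a set of binary strings into $\calQ^n$. Its images are
the codewords, and the length of a codeword is that of the shortest string mapped
to it. Given $\bx$, $d$ and a distortion level $D$, the encoder sends the shortest
codeword $\bq$ with $d(\bx,\bq)\le nD$. We denote its length by $L_d(\bx)$, which
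is infinite if there is no such codeword. The code we construct is prefix-free,
while the converse applies to all codes. We write
\begin{equation}
A_d(\bx)\dfn\{\by\in\calY^n:~d(\bx,\by)\le nD\}.
\end{equation}
If $d$ is convex, every point of the convex hull of $A_d(\bx)$ meets the
distortion constraint.

Wyner's common information is $C(X;Y)=\min I(X,Y;U)$, where the minimum is over
finite-valued $U$ such that $X-U-Y$ is a Markov chain. It is attained with $U$
taking at most $JK$ values \cite{Wyner}. We define
\begin{equation}
R_\rho(D,P)\dfn\min I(X;Y),\qquad C_\rho(D,P)\dfn\min C(X;Y),
\end{equation}
where both minima are over pairs with $X\sim P$ and $\bE\rho(X,Y)\le D$, and
\begin{equation}
R^\theta_\rho(D,P)\dfn\min\{R_\rho(D,P)+\theta,~C_\rho(D,P)\}.
\end{equation}

\section{The Depth of a Single Random Selection}
\label{depth}

As in \cite{M22}, the codewords are drawn independently from a mixture of
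memoryless sources, but now these sources emit soft letters. Let $\calU$ be an
alphabet of size $M=JK+K$. A distribution $P_U$ on $\calU$, a channel $P_{Y|U}$,
and a number $k\in\{1,\ldots,n\}\cup\{\infty\}$ specify a source as follows. To
emit one letter, it draws $U\sim P_U$, and outputs the empirical distribution of
$k$ independent samples from $P_{Y|U}(\cdot|U)$. For $k=\infty$, it outputs
$P_{Y|U}(\cdot|U)$ itself. Let $\nu[P_U,P_{Y|U},k]$ be the law of $n$ independent
such letters.

Our random coding distribution, $W^*$, is the uniform mixture of these laws over
all $k$, and all $P_U$ and $P_{Y|U}$ whose entries are multiples of $n^{-3}$. It
has polynomially many components, and it satisfies
\begin{equation}
\label{dom}
W^*\ge n^{-c}\,\nu[P_U,P_{Y|U},k]
\end{equation}
for every $P_U$, provided that either $k\le n$, or $k=\infty$ and the entries of
$P_{Y|U}$ are multiples of $1/n$. Indeed, for any distribution $P$ on at most $M$
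letters, there is a distribution $P'\ge(1-M/n^3)P$ whose entries are multiples of
$n^{-3}$: round the right-hand side upward, and add the missing mass to any
letter. Making this replacement in $P_U$, and also in $P_{Y|U}$ if $k\le n$,
leaves every outcome with at least a fraction $(1-M/n^3)^{n(n+1)}\ge1/2$ of its
probability. The case $k=1$ of (\ref{dom}) shows that
\begin{equation}
\label{domhard}
W^*(\by)\ge n^{-c}\,Q^n(\by)\qquad\mbox{for all }Q\in\calQ,~\by\in\calY^n.
\end{equation}

A {\em threshold set} is the intersection of $\calY^n$ with a closed half-space of
$\mathbb{R}^{nJ}$. Let $\mu$ be a non-negative measure on $\calY^n$ of total mass
at most one. The half-space depth of $\bq$, and its mean under $W^*$, are
\begin{equation}
h_\mu(\bq)\dfn\min_{\calH\ni\bq}\mu(\calH),\qquad
\Gamma(\mu)\dfn\sum_{\bq}W^*(\bq)h_\mu(\bq),
\end{equation}
where the minimum is over closed half-spaces.

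\begin{lemma}
\label{codebook}
There is a prefix-free code, depending only on $J$, $K$ and $n$, with the
following properties for every $\ell\ge0$.
\begin{itemize}
\item[(a)] If $\Gamma(\mu)\ge e^{-\ell}$, then the convex hull of the support of
$\mu$ contains a codeword of length at most $\ell+c\ln(n+\ell)$.
\item[(b)] If $A$ is an intersection of $m\ge1$ threshold sets and
$W^*(A)\ge me^{-\ell}$, then $A$ contains a codeword of length at most
$\ell+c\ln(n+\ell)$.
\end{itemize}
\end{lemma}

\noindent
{\em Discussion.} Part (b) is the union bound of \cite{M22}. Part (a) makes no
reference to the size of a class. In it, $\Gamma(\mu)$ takes over the role of the
success probability. A codeword that lies in the convex hull is no longer counted
as a full success. It is counted according to the mass that has to be cut away in
order to exclude it.

\medskip\noindent
{\em Proof of Lemma \ref{codebook}.}
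Let $N$ be the number of threshold sets. Half-spaces in $\mathbb{R}^{nJ}$ have
Vapnik--Chervonenkis dimension $nJ+1$, so Sauer's lemma \cite{Sauer} gives
$N\le(J^n+1)^{nJ+1}$, and hence $\ln N=O(n^2)$. Also, $N\ge J^n$, since every
singleton in $\calY^n$ is a threshold set.

Let $\calF_m$ consist of the convex hulls of $m$ hard vectors and the
intersections of $m$ threshold sets, with repetitions allowed. Then
$|\calF_m|\le2N^m$. Draw an infinite sequence of codewords independently from
$W^*$, and let $\mathrm{ind}(B)$ be the index of the first one in the set $B$. For
$B\in\calF_m$ with $W^*(B)>0$,
\[
\Pr\left\{\mathrm{ind}(B)>\left\lceil\frac{m\ln(4N)}{W^*(B)}\right\rceil\right\}
\le(4N)^{-m}.
\]
Summed over $B$ and $m$, these probabilities total at most
$2\sum_{m\ge1}4^{-m}<1$. We may therefore fix a sequence for which
\begin{equation}
\label{index}
\mathrm{ind}(B)\le\frac{2m\ln(4N)}{W^*(B)}\qquad
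\mbox{for all }m\ge1,~B\in\calF_m.
\end{equation}
The index $i$ is represented by an Elias code \cite{Elias}, of length at most
$\ln i+2\ln\ln(ei)+c$. This proves (b).

For (a), put $\gamma=e^{-\ell}$. Since
$\Gamma(\mu)=\int_0^1W^*\{h_\mu\ge\tau\}\,\mathrm{d}\tau$, the integral over
$[\gamma/2,1]$ is at least $\gamma/2$. Hence some $\tau$ in this interval
satisfies
\begin{equation}
\label{tau}
\tau\,W^*\{h_\mu\ge\tau\}\ge\frac{\gamma}{2\ln(2/\gamma)}.
\end{equation}
Draw $m=\lceil\ln(2N)/\tau\rceil$ independent vectors from the normalized version
of $\mu$. They miss a given set of $\mu$-mass at least $\tau$ with probability at
most $1/(2N)$. So there is a set $F$ of at most $m$ vectors in the support of
$\mu$ that meets every threshold set of mass at least $\tau$.

The convex hull $B$ of $F$ contains every $\bq$ with $h_\mu(\bq)\ge\tau$.
Otherwise, some closed half-space would contain $\bq$ and miss $F$, although its
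mass is at least $\tau$. By (\ref{index}) and (\ref{tau}),
\[
\mathrm{ind}(B)\le\frac{4\ln(2N)\ln(4N)}{\tau\,W^*\{h_\mu\ge\tau\}}
\le cn^4(1+\ell)e^{\ell},
\]
and (a) follows. \hfill$\Box$

\medskip
All our lower bounds on the depth come from the next observation.

\begin{lemma}
\label{average}
Let $\bY_1,\ldots,\bY_k$ be random hard vectors, not necessarily independent,
whose average always equals a given $\bq$. If $\lambda_j$ is the law of $\bY_j$,
then
\begin{equation}
h_\mu(\bq)\ge\frac1k\,\bE\left\{\min_{1\le j\le k}
\frac{\mu(\bY_j)}{\lambda_j(\bY_j)}\right\}.
\end{equation}
\end{lemma}

\noindent
{\em Proof.} Let $\calH$ be a closed half-space that contains $\bq$. For each $j$,
\[
\mu(\calH)\ge\bE\left\{\calI\{\bY_j\in\calH\}\,
\frac{\mu(\bY_j)}{\lambda_j(\bY_j)}\right\}.
\]
The complement of $\calH$ is convex, so at least one of the $\bY_j$ lies in
$\calH$. Averaging over $j$ gives the claim. \hfill$\Box$

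\section{Main Result}
\label{main}

The following two theorems identify $R^\theta_\rho(D,\hat P_{\bx})$ as the best
rate that one code can guarantee over the class $\calD(\rho,\theta)$.

\begin{theorem}
\label{direct}
Fix $D>0$ and $\rho_{\max}<\infty$. For all sufficiently large $n$, the code of
Lemma \ref{codebook} satisfies
\begin{equation}
L_d(\bx)\le nR^\theta_\rho(D,\hat P_{\bx})+c\ln n
\end{equation}
for every $\bx\in\calX^n$, every additive $\rho$ bounded by $\rho_{\max}$, every
$\theta\in[0,\infty]$, and every $d\in\calD(\rho,\theta)$.
\end{theorem}

\begin{theorem}
\label{converse}
Let $n$ be sufficiently large in terms of $J$ and $K$. For every code, every
additive $\rho$, and all $D>0$, $\theta\in[0,\infty]$ and $\delta\in(0,1]$, there
is a measure $d\in\calD(\rho,\theta)$, with $d\ge\rho$, such that
\begin{equation}
\label{lower}
L_d(\bx)\ge nR^\theta_\rho(D,\hat P_{\bx})-(J+1)n\delta-(4JK+3)\ln n
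\end{equation}
for all but a fraction $1/n$ of the vectors $\bx$ in every type class. Changing
one reproduction letter changes this $d$ by at most
$\rho_{\max}+2(D+1)\delta^{-1}\ln(1+1/\delta)$.
\end{theorem}

\noindent
{\em Discussion.}

\noindent
1. With $\delta=1/n$, the two bounds differ by $O(\ln n)$. With a small fixed
$\delta$, almost the same rate is forced by a measure whose sensitivity to each
reproduction letter is bounded independently of $n$.

\smallskip\noindent
2. If $d\in\calD(\rho,\infty)$ is known when the codebook is drawn, the length
$nR_\rho(D,\hat P_{\bx})+O(\ln n)$ is achievable. This follows from (\ref{mass})
below and a union bound over the $K^n$ source vectors, as in \cite{M22},
\cite{M23}. The excess rate, $\min\{\theta,C_\rho-R_\rho\}$, is therefore due to
universality alone.

\smallskip\noindent
3. If $D>0$ and $R_\rho(D,P)>0$, then $C_\rho(D,P)>R_\rho(D,P)$. To see this, let
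the chain $X-U-Y$ attain $C_\rho(D,P)$, and write
\[
I(X,Y;U)=I(X;Y)+I(X;U|Y)+I(Y;U|X).
\]
If the two rates were equal, $(X,Y)$ would attain $R_\rho(D,P)$, and the last two
terms would vanish. At $D>0$, an optimal test channel is proportional to
$P_Y(y)e^{-s\rho(x,y)}$ for a finite $s$ \cite[Chap.\ 2]{Berger}, so the support
of $(X,Y)$ is a product set. On this set, $P(u|x,y)=P(u|x)=P(u|y)$. Then $U$ is
independent of $(X,Y)$ and $C_\rho(D,P)=0$, which is a contradiction.

\medskip\noindent
{\em Proof of Theorem \ref{direct}.}
Fix $\bx$, $\rho$, $\theta$ and $d$, and write $P=\hat P_{\bx}$ and $A=A_d(\bx)$.
Let $X-U-Y$ be any Markov chain with $X\sim P$ and $\bE\rho(X,Y)\le D$, in which
$U$ takes at most $JK$ values.

\smallskip\noindent
{\em Step 1: A soft vector that is an exact average of hard ones.}
We first make room for rounding errors. Let $\eta=3JKM\rho_{\max}/(nD)$. With
probability $\eta$, independently of the chain, replace $U$ by a copy of $X$,
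written in the $K$ spare letters of $\calU$, and replace $Y$ by a fixed letter at
zero distortion from $X$. The result is again a Markov chain. Its law $\tilde P$
has $X$-marginal $P$ and expected distortion at most $(1-\eta)D$.

Choose $\bu\in\calU^n$ so that the number $n_{ab}$ of positions with
$(x_i,u_i)=(a,b)$ is within $1$ of $n\tilde P(a,b)$, for all $a$ and $b$. For each
$b\in\calU$, choose $g_b\in\calQ$ whose entries are multiples of $1/n$ and are
within $1/n$ of those of $\tilde P_{Y|U}(\cdot|b)$. For $\bu'\in\calU^n$, put
$\bq(\bu')=(g_{u'_1},\ldots,g_{u'_n})$.

Consider the bipartite multigraph in which each position $i$ is joined to each
triple $(x_i,u_i,y)$ by $ng_{u_i}(y)$ edges. By a theorem of de Werra \cite{dW},
the edges of a bipartite multigraph can be colored with any prescribed number of
colors so that, at each vertex, the numbers of edges of any two colors differ by
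at most one. Use $n$ colors. Every position has degree $n$, and so it sees each
color exactly once. Color $j$ thus defines a hard vector $\by_j$, and
\begin{equation}
\label{exact}
\frac1n\sum_{j=1}^n\by_j=\bq(\bu).
\end{equation}
The number of occurrences of $(a,b,y)$ in $(\bx,\bu,\by_j)$ is within $1$ of
$n_{ab}g_b(y)$, and hence within $3$ of $n\tilde P(a,b,y)$. By the choice of
$\eta$, we get $\rho(\bx,\by_j)\le nD$ for all $j$. Moreover, the joint type of
$(\bx,\bu,\by_j)$ is within $O(1/n)$ of the law of the original chain, so their
entropies agree within $O(\ln n/n)$.

Let $\calT_j$ be the conditional type class of $\by_j$ given $\bx$. Since
$\rho(\bx,\cdot)$ is constant on $\calT_j$, property (i) implies that $A$ contains
all but a fraction $1/(2n)$ of $\calT_j$.

\smallskip\noindent
{\em Step 2: The rate $C_\rho(D,P)$.}
Let $\mu$ be the average of the uniform distributions on
$\calT_1,\ldots,\calT_n$, restricted to $A$. Let $\pi$ be uniformly distributed
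over the permutations of the positions that leave $\bx$ unchanged, and let $\calG$
be the event that $\pi\by_j\in A$ for all $j$. Each $\pi\by_j$ is uniform on
$\calT_j$, so $\Pr\{\calG\}\ge1/2$.

The vector $\pi\bu$ is uniform on the conditional type class $\calT'$ of $\bu$
given $\bx$. Condition on $\pi\bu=\bu'$. By (\ref{exact}), the vectors $\pi\by_j$
average to $\bq(\bu')$. Each of them is uniform on a conditional type class given
$(\bx,\bu')$, which has at least $n^{-c}e^{nH(Y|X,U)}$ members. On $\calG$, we
also have
\[
\mu(\pi\by_j)\ge\frac1{n|\calT_j|}\ge n^{-c}e^{-nH(Y|X)}.
\]
Lemma \ref{average} therefore gives
\[
h_\mu(\bq(\bu'))\ge n^{-c}e^{-nI(Y;U|X)}\Pr\{\calG\,|\,\pi\bu=\bu'\}.
\]
Now apply (\ref{dom}) with $P_U=\hat P_{\bu}$, the channel $g$, and $k=\infty$.
The product measure $\hat P_{\bu}^n$ is constant on $\calT'$, and gives it mass at
least $n^{-c}e^{-nI(X;U)}$. Hence
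\begin{eqnarray*}
\Gamma(\mu)&\ge&n^{-c}\sum_{\bu'\in\calT'}\hat P^n_{\bu}(\bu')\,h_\mu(\bq(\bu'))\\
&\ge&n^{-c}e^{-nI(X;U)-nI(Y;U|X)}\Pr\{\calG\}\\
&\ge&n^{-c}e^{-nI(X,Y;U)}.
\end{eqnarray*}
Take a chain that attains $C_\rho(D,P)$. By Lemma \ref{codebook}(a), the convex
hull of $A$ contains a codeword of length at most $nC_\rho(D,P)+c\ln n$. Since $d$
is convex, this codeword meets the distortion constraint.

\smallskip\noindent
{\em Step 3: The rate $R_\rho(D,P)+\theta$.}
Since $C_\rho(D,P)\le\ln K$, we may assume that $\theta\le\ln K$. Apply Step 1 to
a pair $(X,Y)$ that attains $R_\rho(D,P)$, with $U=Y$. The set $A$ contains at
least half of $\calT_1$, so (\ref{domhard}), with $Q=\hat P_{\by_1}$, gives
\begin{equation}
\label{mass}
W^*(A)\ge n^{-c}e^{-nR_\rho(D,P)}.
\end{equation}
By (ii), $A$ is an intersection of at most $2e^{n\theta}$ threshold sets. Lemma
\ref{codebook}(b) now yields $L_d(\bx)\le n[R_\rho(D,P)+\theta]+c\ln n$.
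\hfill$\Box$

\medskip\noindent
{\em Proof of Theorem \ref{converse}.}
We define $d$ separately on each type class. Fix a type $P$, and let $\bX$ be
uniform on $\calT(P)$. For $\bx\in\calT(P)$ and $\bq\in\calQ^n$, let
$V_{\bx\bq}(\cdot|a)$ be the average of $q_i$ over the positions with $x_i=a$, and
put
\begin{equation}
\Lambda(\bx,\bq)\dfn\sum_{i=1}^n\mathrm{KL}\big(q_i\,\|\,V_{\bx\bq}(\cdot|x_i)\big)
=\sum_{i=1}^n\big[H(V_{\bx\bq}(\cdot|x_i))-H(q_i)\big].
\end{equation}

\smallskip\noindent
{\em Step 1: Two averages.} We claim that for every $\bq$,
\begin{eqnarray}
\Pr\{\rho(\bX,\bq)\le nD\}&\le&(n+1)^{3JK}e^{-nR_\rho(D,P)},\label{av1}\\
\bE\left\{\calI\{\rho(\bX,\bq)\le nD\}\,e^{-\Lambda(\bX,\bq)}\right\}
&\le&(n+1)^{3JK}e^{-nC_\rho(D,P)}.\label{av2}
\end{eqnarray}
Partition the set $\{\bx\in\calT(P):\rho(\bx,\bq)\le nD\}$ into at most
$(n+1)^{JK}$ cells, according to the integers
$\lfloor nP(a)V_{\bx\bq}(y|a)\rfloor$. Fix a non-empty cell $\calS$. Let
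$\tilde{\bX}$ be uniform on $\calS$, and let $T$ be uniform on $\{1,\ldots,n\}$
and independent of $\tilde{\bX}$. Put $X=\tilde X_T$, and given
$(\tilde{\bX},T)$, draw $Y$ from $q_T$. Then $X-T-Y$ is a Markov chain, $X\sim P$,
and $\bE\rho(X,Y)\le D$.

Since $\ln|\calS|\le\sum_iH(\tilde X_i)=nH(X|T)$, we have
\begin{equation}
\label{cell}
\Pr\{\bX\in\calS\}\le(n+1)^Ke^{-nI(X;T)}.
\end{equation}
The law of $(X,Y)$ is the average of $P\times V_{\bx\bq}$ over $\bx\in\calS$, so
each of its entries is within $1/n$ of the corresponding entry of
$P\times V_{\bx\bq}$, for every $\bx\in\calS$. For such $\bx$, it follows that
\begin{equation}
\label{lam}
\Lambda(\bx,\bq)\ge n[H(Y|X)-H(Y|T)]-JK\ln n=nI(Y;T|X)-JK\ln n.
\end{equation}
Now $I(X;T)\ge I(X;Y)\ge R_\rho(D,P)$, and
\[
I(X;T)+I(Y;T|X)=I(X,Y;T)\ge C_\rho(D,P).
\]
Using (\ref{cell}) and (\ref{lam}), and summing over the cells, we obtain
(\ref{av1}) and (\ref{av2}).

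\smallskip\noindent
{\em Step 2: A half-space that removes one codeword.}
Define a linear function of $\bz\in\calQ^n$ by
\begin{equation}
f_{\bx\bq}(\bz)\dfn\sum_{i=1}^n\sum_{y}z_i(y)\ln r_i(y),\qquad
r_i(y)\dfn\frac{q_i(y)+\delta}{V_{\bx\bq}(y|x_i)+\delta}.
\end{equation}
This function is large at $\bq$:
\begin{equation}
\label{large}
f_{\bx\bq}(\bq)\ge\Lambda(\bx,\bq)-\sum_{(i,y):\,q_i(y)>0}
\frac{\delta\,q_i(y)}{V_{\bx\bq}(y|x_i)}\ge\Lambda(\bx,\bq)-nJ\delta.
\end{equation}
On the other hand, for every $y$, the average of $r_i(y)$ over the positions with
$x_i=a$ equals one. Let $\bY$ be the output of an arbitrary memoryless channel $V$
fed by $\bx$. The inequality of the arithmetic and geometric means, applied for
each $a$, gives
\[
\bE\,e^{f_{\bx\bq}(\bY)}=\prod_a\prod_{i:\,x_i=a}\sum_yV(y|a)r_i(y)\le1.
\]
Given a conditional type class, choose $V$ to be its conditional type. By Markov's
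inequality and (\ref{large}), the fraction of its members that satisfy
$f_{\bx\bq}(\by)>f_{\bx\bq}(\bq)-n\delta$ is at most
\begin{equation}
\beta(\bx,\bq)\dfn(n+1)^{JK}\exp\{(J+1)n\delta-\Lambda(\bx,\bq)\}.
\end{equation}
Note that the same half-space is small in all conditional type classes at once.

\smallskip\noindent
{\em Step 3: The distortion measure.}
Let $\ell$ be the right-hand side of (\ref{lower}) for the type $P$. There are at
most $2e^\ell$ codewords of length at most $\ell$. Let $\calL(\bx)$ be the set of
those among them that satisfy $\rho(\bx,\bq)\le nD$. By (\ref{av1}) and
(\ref{av2}), for large $n$,
\[
\bE|\calL(\bX)|\le\frac{e^{n\theta}}{2n},\qquad
\bE\sum_{\bq\in\calL(\bX)}\beta(\bX,\bq)
\le\frac{2(n+1)^{4JK}}{n^{4JK+3}}\le\frac1{4n^2}.
\]
Call $\bx$ {\em regular} if $|\calL(\bx)|\le e^{n\theta}$ and
$\sum_{\bq\in\calL(\bx)}\beta(\bx,\bq)\le1/(2n)$. By Markov's inequality, all but
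a fraction $1/n$ of $\calT(P)$ is regular. If $\bx$ is regular and $\calL(\bx)$ is
non-empty, set
\begin{equation}
d(\bx,\bz)\dfn\rho(\bx,\bz)+\frac{D+1}{\delta}\max_{\bq\in\calL(\bx)}
\big[f_{\bx\bq}(\bz)-f_{\bx\bq}(\bq)+n\delta\big]_+.
\end{equation}
Otherwise, set $d(\bx,\cdot)=\rho(\bx,\cdot)$.

Property (ii) and convexity are immediate, and (i) follows from Step 2. Thus
$d\in\calD(\rho,\theta)$. The bound on the effect of one letter holds because
$|\ln r_i(y)|\le\ln(1+1/\delta)$. Finally, let $\bx$ be regular, and let $\bq$ be
a codeword of length at most $\ell$. If $\bq\in\calL(\bx)$, then
$d(\bx,\bq)\ge n(D+1)$. If not, then $d(\bx,\bq)\ge\rho(\bx,\bq)>nD$. Hence
$L_d(\bx)>\ell$. \hfill$\Box$

\section{Beyond Perturbations of Additive Distortion Measures}
\label{beyond}

The proof of Theorem \ref{direct} needed $A_d(\bx)$ to contain almost all of
several conditional type classes. We now drop this assumption. The set $A_d(\bx)$
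may be exponentially sparse, and it may lie in an affine subspace that the decoder
does not know. We show that the same code still has a short codeword in its convex
hull. This is where the components of $W^*$ with $1<k\le n$ are used.

For a channel $V$ from $\calX$ to $\calY$, let $C(P,V)$ be the common information
of a pair with law $P\times V$.

\begin{theorem}
\label{general}
For all sufficiently large $n$, the code of Lemma \ref{codebook} has the following
property. For every $\bx$, every convex $d$, every $D$, every channel $V$, and
every $t\ge1$ such that $V^n(A_d(\bx)|\bx)\ge e^{-t}$,
\begin{equation}
L_d(\bx)\le nC(\hat P_{\bx},V)+c\sqrt{nt},
\end{equation}
where $c$ depends only on $J$ and $K$.
\end{theorem}

\noindent
{\em Proof of Theorem \ref{general}.}
Write $A=A_d(\bx)$ and $C=C(\hat P_{\bx},V)$. The set $A$ is non-empty. By
(\ref{domhard}) and Lemma \ref{codebook}(b), applied to a singleton,
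$L_d(\bx)\le n\ln J+c\ln n$. We may therefore assume that $t\le n$.

Let $P$ be the law of a chain $X-U-Y$ that attains $C$, with $U$ in $\calU$. On
its support, define
\[
\imath(a,b,y)\dfn\ln\frac{P(a,b,y)}{P(b)P(a,y)}
=\ln\frac{P(b|a)P(y|b)}{P(b)V(y|a)}.
\]
Then $\bE\imath=C$, $\bE e^{-\imath}\le1$, and
$\bE e^{\imath}=\sum_{a,b,y}P(a,y|b)P(b|a,y)\le JK$. For $0\le\lambda\le1$, we
have $e^{\lambda z}\le1+\lambda z+\lambda^2e^{|z|}$, and so
\begin{equation}
\label{mgf}
\bE e^{\lambda\imath}\le\exp\{\lambda C+2JK\lambda^2\}.
\end{equation}

Let $k=\lceil\sqrt{n/t}\rceil$. Draw $\bU$ from $P^n_{U|X}(\cdot|\bx)$ and, given
$\bU$, draw $\bY_1,\ldots,\bY_k$ independently from $P^n_{Y|U}(\cdot|\bU)$. Each
$\bY_j$ has law $V^n(\cdot|\bx)$. Let $\bQ$ be their average, and let
$S_j=\sum_i\imath(x_i,U_i,Y_{j,i})$. Since $X\sim\hat P_{\bx}$, the inequality of
the means gives $\bE e^{\lambda S_j}\le(\bE e^{\lambda\imath})^n$. With
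$\lambda=\sqrt{t/n}$ and $s=(2JK+2)\sqrt{nt}$, (\ref{mgf}) then yields
\[
\Pr\{S_j>nC+s\}\le e^{-2t}.
\]
So the event $\{\bY_j\in A,~S_j\le nC+s\}$ has probability at least
$e^{-t}-e^{-2t}\ge e^{-2t}$. Given $\bU$, these $k$ events are independent and
equally likely. By Jensen's inequality, their intersection $\calG$ satisfies
\begin{equation}
\label{allin}
\Pr\{\calG\}\ge e^{-2kt}.
\end{equation}

Write $\bq(\by)=\prod_iq_i(y_i)$, and let $Z_j=\bQ(\bY_j)/P^n_{Y|U}(\bY_j|\bU)$.
Given $U_i=b$ and $Y_{j,i}=y$, the mean of $Q_i(y)$ is $[1+(k-1)P(y|b)]/k$.
Consequently,
\begin{equation}
\label{Z}
\bE\{Z_j|\bU\}=\prod_{i=1}^n\;\sum_{y:\,P(y|U_i)>0}\frac{1+(k-1)P(y|U_i)}k
\le\left(1+\frac{J-1}k\right)^n\le e^{nJ/k}.
\end{equation}

Let $\bE_0$ refer to the same experiment, but with $\bU$ drawn from $P_U^n$. In
that experiment, $\bQ$ has law $\nu[P_U,P_{Y|U},k]$. The positions are
independent, and the $k$ letters at each position are exchangeable. Hence, given
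$\bQ=\bq$, each $\bY_j$ has law $\bq(\cdot)$. Let $\mu$ be the restriction of
$V^n(\cdot|\bx)$ to $A$. Then
\begin{eqnarray*}
\Gamma(\mu)&\ge&\frac{n^{-c}}k\,
\bE_0\left\{\min_j\frac{\mu(\bY_j)}{\bQ(\bY_j)}\right\}\\
&\ge&\frac{n^{-c}}k\,\bE\left\{\calI\{\calG\}\,
\frac{P_U^n(\bU)}{P^n_{U|X}(\bU|\bx)}\,
\min_j\frac{V^n(\bY_j|\bx)}{\bQ(\bY_j)}\right\}\\
&=&\frac{n^{-c}}k\,\bE\left\{\calI\{\calG\}\min_j\frac{e^{-S_j}}{Z_j}\right\}\\
&\ge&\frac{n^{-c}}k\,e^{-nC-s}\,\frac{\Pr\{\calG\}^2}{\bE\max_jZ_j}\\
&\ge&\frac{n^{-c}}{k^2}\exp\left\{-nC-s-4kt-\frac{nJ}k\right\}.
\end{eqnarray*}
The first line uses (\ref{dom}) and Lemma \ref{average}, the second is a change of
measure, the fourth is the Cauchy--Schwarz inequality, and the last uses
(\ref{allin}) and (\ref{Z}). Since $\sqrt{n/t}\le k\le2\sqrt{n/t}$, we conclude
that $\Gamma(\mu)\ge\exp\{-nC-c\sqrt{nt}\}$. The theorem follows from Lemma
\ref{codebook}(a). \hfill$\Box$

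\medskip
One consequence is that the fraction $1/(2n)$ in (i) plays no role in the value of
the rate $C_\rho$. Suppose that $D>0$, and that a convex $d$ agrees with $\rho$ on
at least a fraction $e^{-t}$ of each conditional type class. Take a chain that
attains $C_\rho(D,\hat P_{\bx})$, and modify it as in Step 1 of the proof of
Theorem \ref{direct}, with $\eta=1/n$. The resulting test channel $V$ has
$C(\hat P_{\bx},V)\le C_\rho(D,\hat P_{\bx})+O(\ln n/n)$. By Markov's inequality,
its output satisfies $\rho(\bx,\bY)\le nD$ with probability at least $1/n$, and so
$V^n(A_d(\bx)|\bx)\ge e^{-t}/n$. Therefore,
\begin{equation}
L_d(\bx)\le nC_\rho(D,\hat P_{\bx})+c\sqrt{n(t+\ln n)},
\end{equation}
and the rate $C_\rho$ remains achievable as long as $t=o(n)$.

Finally, we return to the success probability of \cite{M22}, which is
$\Ps^d[\bx]=W(A_d(\bx))$, where $W$ is the uniform mixture of $Q^n$ over
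$Q\in\calQ$. If $\Ps^d[\bx]\ge e^{-t}$, a code designed for $d$ needs at most
$t+O(\ln n)$ nats. For a code that has to serve all convex measures, $t$ is
replaced by its geometric mean with $n$.

\begin{corollary}
Let $D>0$, and let $n$ be sufficiently large.
\begin{itemize}
\item[(a)] For the code of Lemma \ref{codebook}, $L_d(\bx)\le c\sqrt{nt}$ whenever
$d$ is convex, $t\ge1$, and $\Ps^d[\bx]\ge e^{-t}$.
\item[(b)] There is a constant $c_0=c_0(J,K)$ such that if $n$ is even and
$c_0\ln n\le t\le n/2$, then for every code there are a convex $d$ and a vector
$\bx$ with $\Ps^d[\bx]\ge e^{-t}$ and $L_d(\bx)\ge\sqrt{nt}/3$.
\end{itemize}
\end{corollary}

\noindent
{\em Proof.} In (a), some $Q$ satisfies $Q^n(A_d(\bx))\ge e^{-t}$. Apply Theorem
\ref{general} with $V(\cdot|x)=Q$ for all $x$, whose common information is zero.

In (b), we may work at any positive distortion level, since $d$ can be rescaled
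afterwards. Put $\alpha=\sqrt{t/(2n)}\le1/2$ and $D=(1-\alpha)/2$. Give every
letter of $\calX$ and $\calY$ a sign $\sigma\in\{-1,1\}$, using both signs in each
alphabet. Let $\rho(x,y)=\calI\{\sigma(x)\ne\sigma(y)\}$, and let $P$ be a type
under which the two signs are equally likely.

Consider any chain $X-U-Y$ with $X\sim P$ and $\bE\rho(X,Y)\le D$. Let
$\xi=\bE\{\sigma(X)|U\}$, which has mean zero, and let
$\zeta=\bE\{\sigma(Y)|U\}-\bE\sigma(Y)$. By Pinsker's inequality,
\[
\alpha\le\bE\{\sigma(X)\sigma(Y)\}=\bE\{\xi\zeta\}
\le\frac{\bE\xi^2+\bE\zeta^2}2\le I(X;U)+I(Y;U)\le2I(X,Y;U).
\]
Hence $C_\rho(D,P)\ge\alpha/2$. Theorem \ref{converse}, with $\theta=\infty$ and
$\delta=1/n$, provides $d\in\calD(\rho,\infty)$ and $\bx\in\calT(P)$ with
\[
L_d(\bx)\ge\sqrt{nt/8}-c\ln n\ge\sqrt{nt}/3.
\]
On the other hand, a binary symmetric test channel on the signs shows that
$R_\rho(D,P)\le\alpha^2$. The mixture $W$ assigns the same probability to every
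type class, so it satisfies (\ref{domhard}), and hence also (\ref{mass}). The
constant there is uniform, because $\rho_{\max}/D\le4$. Thus
$-\ln\Ps^d[\bx]\le t/2+c\ln n\le t$ if $c_0$ is large enough. \hfill$\Box$

\medskip
We have not determined the best constant in front of $\sqrt{nt}$, nor the best
coefficient of $\ln n$ in Theorem \ref{direct}.

\end{document}
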